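# Ratio Consistency of Halfspace Depth in the Tails: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Singha, Kratz and Vadlamani (2025) gave a sufficient condition, in terms of Alexander's capacity function, for the ratio of empirical to population halfspace depth to tend to one uniformly on growing balls. We replace it by a strictly weaker condition and prove a converse. For an arbitrary distribution on $\mathbb R^d$ and an arbitrary set of points, we define a deterministic *local capacity*. Up to constants and an iterated-logarithm term, it is the sample size needed for uniform relative accuracy on that set. This characterises the ratio consistency that persists when only a fixed fraction of the sample is used. Along a line, no capacity condition is needed. On whole depth regions, a monotone form of Alexander's condition is necessary for every distribution that gives no mass to hyperplanes.

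## 1 Introduction

The halfspace depth of Tukey (1975) orders the points of $\mathbb R^d$ from the centre of a distribution $P$ outwards, and its decay reflects the tails of $P$. Since depths in the tails are small, the natural measure of accuracy on a set $A$ is the relative error
$$\Delta_n(A)=\sup_{x\in A}\left|\frac{HD(x,P_n)}{HD(x,P)}-1\right|,$$
where $P_n$ is the empirical measure of $n$ independent observations.

For regularly varying tails, ratio consistency was studied by Einmahl, Li and Liu (2015) and He and Einmahl (2017). For light tails, Burr and Fabrizio (2017) obtained additive error bounds.

The closest result to ours is Theorem 3.1 of Singha, Kratz and Vadlamani (2025), hereafter SKV, which covers all types of tail. Let $A_n$ be growing centred balls on which the depth exceeds $\gamma_n$, and let $g_c$ be the capacity function of Alexander (1987). Their theorem states that $\Delta_n(A_n)\to0$ almost surely under
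$$\text{(C1a)}\quad \log g_c(\gamma_n)=o(n\gamma_n),\qquad\qquad \text{(C1b)}\quad \log\log n=o(n\gamma_n),$$
and in probability under (C1a).

Their proof bounds $\Delta_n$ by the supremum of $|P_n(H)/P(H)-1|$ over all halfspaces of mass at least $\gamma_n$. Such suprema are treated by Alexander (1987) and Giné and Koltchinskii (2006), and Kontorovich and Larsen (2026) give worst-case lower bounds for halfspaces. Lower bounds of this kind do not pass to the depth, which is a minimum over halfspaces. For example, Hayakawa, Lyons and Oberhauser (2023) show that a given point of depth $\gamma$ enters the sample hull after $O(d/\gamma)$ observations, whatever the capacity.

We determine what $\Delta_n(A)$ depends on, for every $P$ and every $A$. The main work is the converse. It starts from an idea of Friedgut (1998): a monotone event of bounded total influence is governed by a small set of influential locations. Overestimation is the harder direction, because the depth at $x$ increases only if all nearly minimal halfspaces containing $x$ gain observations together. We handle it with a geometric selection result and a planting argument.

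*Notation.* Let $\mathcal H_x$ be the family of closed halfspaces containing $x$. For a finite measure $\nu$, with total mass $|\nu|$, set $HD(x,\nu)=\inf_{H\in\mathcal H_x}\nu(H)$. We write $D(x)=HD(x,P)$ and $D_r=\{D\ge r\}$. For $r>0$ this region is convex and compact. The letter $A$ denotes a nonempty Borel set with $\gamma(A):=\inf_A D>0$. We put
$$\operatorname{Log}u=\log(e+u),\qquad J(\gamma)=1+\log_2\operatorname{Log}(1/\gamma).$$
Suprema over Borel sets are universally measurable, and probabilities are taken in completed spaces.

*Structure of the paper.* Section 2 treats the population side and Section 3 the sample side. Section 4 applies the results to lines and balls. The proofs are in Section 5, and the standard tools they use are stated in the Appendix.

## 2 Halfspace depth and local capacity

Alexander's capacity function is $g_c(r)=\max\{P(W_r)/r,\,1\}$, where $W_r$ is the union of all halfspaces with $P(H)\le 1/2$ and $P(H)(1-P(H))\le r$. We replace $W_r$ by sets that only have to carry the mass responsible for the depth on $A$.

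**Definition 2.1 (Local capacity).** Let $0<\varepsilon\le1/2$. A non-decreasing family $(E_r)_{r>0}$ of Borel sets is an *$\varepsilon$-envelope* of $A$ if the following hold for every $x\in A$, with $t=D(x)$.

- **(E1)** For every $H\in\mathcal H_x$ there is $r\ge t$ such that $P(H\cap E_r)\ge(1-\varepsilon)r$.
- **(E2)** Some $H\in\mathcal H_x$ satisfies $P(H)\le(1+\varepsilon)t$ and
$$\sum_{j\ge1}\frac{2^j}{\lambda_j(H)}\le1,\qquad\text{where }\ \lambda_j(H)=\operatorname{Log}\frac{t}{P(H\setminus E_{2^jt})}\in[1,\infty].$$

The envelope is *simple* if the halfspace in (E2) can always be chosen inside $E_{2t}$. Its *cost* is
$$\sup_{r\ge\gamma(A)}\ \frac1r\operatorname{Log}\frac{P(E_r)}{r}.$$
The *local capacity* $\kappa_\varepsilon(A)$ is the infimum of the costs of the $\varepsilon$-envelopes of $A$.

Condition (E1) will prevent underestimation of the depth, and (E2) overestimation. Both survive enlargement of the sets $E_r$. With $\gamma=\gamma(A)$, every cost is at least $1/\gamma$. The cost therefore does not increase if we set
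$$E_r=\mathbb R^d\quad\text{for } r\ge\gamma\operatorname{Log}(1/\gamma).\tag{1}$$

To compare with (C1a), define
$$g(r)=\frac{P(D\le r)}{r},\qquad \Gamma(\gamma)=\sup_{r\ge\gamma}\frac{\operatorname{Log}g(r)}{r}.$$

**Proposition 2.2.**

(i) *The sets $E_r=\{D\le r\}$ form a simple $\varepsilon$-envelope of every $A$. Hence $\kappa_\varepsilon(A)\le\Gamma(\gamma(A))$.*

(ii) *Let $n\gamma_n\to\infty$. Then $\Gamma(\gamma_n)=o(n)$ implies (C1a). The converse holds if $g_c$ is non-increasing, or if $\inf_n\gamma_{n+1}/\gamma_n>0$.*

The next statement is a form of the container lemma of Braverman, Kol, Moran and Saxena (2019), written for general measures.

**Lemma 2.3.** *There is $a=a(d)\ge1$ with the following property. For every finite Borel measure $\mu$ and every $\sigma>0$, there are at most $(e+|\mu|/\sigma)^a$ sets, called containers, such that every open or closed halfspace $H$ lies in a container $S$ with $\mu(S\setminus H)\le\sigma$. Each container is a union of at most $d+1$ open halfspaces.*

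Our last population result says that light halfspaces containing a common point cannot be spread thinly: the region they often cover contains another light halfspace.

**Proposition 2.4.** *For $0<\varepsilon\le1$ there is $c_0=c_0(d,\varepsilon)\in(0,1]$ with the following property. Let $s>0$, and let $\pi$ be a finitely supported probability on $\{G\in\mathcal H_x:P(G)\le s\}$. Then some $H\in\mathcal H_x$ satisfies*
$$P(H)\le(1+\varepsilon)s\qquad\text{and}\qquad \pi\{G:y\in G\}\ge c_0\ \text{ for all } y\in H .$$

## 3 Empirical halfspace depth

A sequence of sets is *nested* if any two of its members are comparable under inclusion. Centred balls are nested, and so are depth regions.

**Theorem 3.1.** *Let $P$ be any Borel probability measure on $\mathbb R^d$, and let $(A_n)$ be nested, with $\gamma(A_n)\ge\gamma_n>0$.*

(a) *Under (C1b), the following are equivalent:*

- (i) *$\kappa_\varepsilon(A_n)=o(n)$ for every $\varepsilon\in(0,1/2]$;*
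- (ii) *for every $\delta\in(0,1]$, $\Delta_{\lceil\delta n\rceil}(A_n)\to0$ almost surely;*
- (iii) *for every $\delta\in(0,1]$, $\Delta_{\lceil\delta n\rceil}(A_n)\to0$ in probability.*

(b) *Suppose that $n\gamma_n$ is non-decreasing and $\gamma(A_n)=O(\gamma_n)$. Then (ii) implies (C1b). Thus (ii) holds if and only if both (i) and (C1b) hold.*

**Remark 3.2.**

- For balls and $\delta=1$, statement (ii) is the conclusion of SKV. By Proposition 2.2, their hypotheses imply (i) under either regularity assumption stated there. Some such assumption is needed for their theorem to hold (Example 4.4).
- Condition (i) is strictly weaker than (C1a), even for balls (Example 4.3).
- Conditions such as (C1a) and (C1b) do not distinguish a sample of size $n$ from one of size $\delta n$, which is why $\delta$ appears. If convergence is assumed for $\delta=1$ only, the next theorem still forces $\kappa_\varepsilon(A_n)=O(n)$ under (C1b).

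Theorem 3.1 comes from two finite-sample bounds whose constants depend on neither $P$ nor $A$.

**Theorem 3.3.** *For $0<\varepsilon\le1/16$ there is $C=C(d,\varepsilon)$ such that the following hold for every $P$, every $A$ and every $n\ge CJ(\gamma)/\gamma$, where $\gamma=\gamma(A)$.*

(i) *If $n\ge C\kappa_\varepsilon(A)$, then $\Pr(\Delta_n(A)>2\varepsilon)\le Ce^{-n\gamma/C}$.*

(ii) *If $\Pr(\Delta_n(A)>\varepsilon)\le1/2$, then $\kappa_{8\varepsilon}(A)\le Cn$.*

*If $A$ has a simple $\varepsilon$-envelope of cost at most $n/C$, the bound in (i) holds without the assumption $n\ge CJ(\gamma)/\gamma$.*

For whole depth regions the criterion is explicit, and needs neither $\delta$ nor (C1b).

**Theorem 3.4.** *Let $n\gamma_n\to\infty$ and $D_{\gamma_n}\ne\emptyset$. If $\Gamma(\gamma_n)=o(n)$, then $\Delta_n(D_{\gamma_n})\to0$ in probability. If $P$ gives no mass to hyperplanes, the converse holds.*

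## 4 Application to lines and balls

### 4.1 A geometric criterion

The local capacity of a convex set is small when its intersections with the depth regions are close to polytopes with few vertices.

**Proposition 4.1.** *Let $A$ be convex, $\gamma=\gamma(A)$, $0<\eta\le1/80$ and $M\ge1$. Suppose that for each $s\ge\gamma$ there is a polytope $Q_s$, possibly empty, with at most $M$ vertices and*
$$A\cap D_s\subset Q_s\subset D_{(1-\eta)s}.$$
*Then, with $C=C(d,\eta)$,*
$$\Pr(\Delta_n(A)>5\eta)\le CM^de^{-n\gamma/C},\qquad \kappa_{40\eta}(A)\le C\,\frac{\log M+J(\gamma)}{\gamma}.$$

The tail diagnostic of SKV evaluates the depth along fixed directions. For that purpose (C1a) can be dropped.

**Corollary 4.2.** *Let $P$ be arbitrary, and let $\ell$ be a line meeting every $D_{\gamma_n}$. Then $\Delta_n(\ell\cap D_{\gamma_n})\to0$ in probability if $n\gamma_n\to\infty$, and almost surely under (C1b).*

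Indeed, $Q_s=\ell\cap D_s$ has at most two vertices, so Proposition 4.1 and Theorem 3.1 apply.

### 4.2 Two examples

Both examples are planar. We use weights $p_j=c\,2^{-2^j}$, $j\ge1$, with $c$ chosen so that they sum to one. Note that $\sum_{i>j}p_i\le2p_{j+1}$.

**Example 4.3 (Convergence on balls without (C1a)).** Let $P'$ be the measure on the three rays spanned by $v\in\{e_1,-e_1,-e_2\}$ with density $1/(4z^2)$ at $zv$, for $z\ge1$. Let $\nu_j$ be the law of $(U,b_j-U^2)$, where $U$ is uniform on $[-1,1]$ and $b_j=1+e^{1/p_{j+1}}$. Set
$$\nu=\sum_jp_j\nu_j,\qquad P=P'+\nu/4.$$
Then $\nu(y_2\ge z)\ge1/\log z$ for large $z$. Let $A_n$ be the centred ball of radius $t_n=n/\sqrt{\log n}$, with $n$ large.

Put $R(y)=\max(|y_1|,-y_2,1)$ and $h_n=1/(16\log n)$. We claim that for $x\in A_n$ and $H\in\mathcal H_x$,
$$P(H)\ge h_n\qquad\text{or}\qquad P'(H)\ge\frac{1-1/n}{4R(x)}.\tag{2}$$
Let $u$ be the inner normal of $H$, scaled so that $|u_1|+|u_2|=1$. If $u_2\ge n^{-2}$, then $H$ contains $[-1,1]\times[n^4,\infty)$, and the first alternative holds. Otherwise $\langle u,x\rangle\le R(x)+1/n$ and $\sum_v\langle u,v\rangle_+\ge1-n^{-2}$, which gives the second.

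When $R(x)>1$, a coordinate halfplane through $x$ has mass $1/(4R(x))$ and lies in $\{R\ge R(x)\}$. Together with (2), this gives $\gamma(A_n)\sim1/(4t_n)$.

Take $E_r=\{R\ge1/(4r)\}$ for $r<h_n$, and $E_r=\mathbb R^2$ otherwise. To check (E1) when $P(H)\ge h_n$, take $r=P(H)$. When $P(H)<h_n$, (2) shows that $R(x)>1$ and $0\notin H$. Then $r=P'(H)/(1-\varepsilon)\ge D(x)$ works. Indeed, if $y\in H$ lies in the support of $P'$, then $H$ contains the ray beyond $y$, so $1/(4R(y))\le r$ and $y\in E_r$.

Condition (E2) is trivial if $D(x)\ge h_n$, and otherwise holds with the coordinate halfplane. Since $P(E_r)=3r$ for $r<h_n$, the cost is $O(t_n)=o(n)$. Theorem 3.1 gives $\Delta_n(A_n)\to0$ almost surely.

However, (C1a) fails for every choice of $\gamma_n\in[1/n,\gamma(A_n)]$. An upper halfplane tangent to the $j$-th parabolic arc has mass at most $p_{j+1}/2+1/(2b_j)\le p_{j+1}$. For $n=\lfloor p_{j+1}^{-3/4}\rfloor$, this arc therefore lies in $W_{\gamma_n}$. Hence $g_c(\gamma_n)\ge p_jt_n\ge n^{1/4}$ for large $j$, while $n\gamma_n\le\sqrt{\log n}$.

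**Example 4.4 (Capacity at one level does not suffice).** We adapt the concentric circles of Bárány et al. (2020). Let $P$ spread mass $p_j$ uniformly on the circle of radius $2^j$. The depth on that circle is $(1/3+o(1))p_{j+1}$.

At $n=n_j=\lceil2^{j/2}/p_{j+1}\rceil$, take $\gamma_n=p_{j+1}/8$ and let $A_n$ be the ball of radius $2^j$. Then $W_{\gamma_n}\subset\{\|y\|>2^j\}$, so $g_c(\gamma_n)\le16$. For other $n$, take $\gamma_n=n^{-1/2}$ and slowly growing radii. Conditions (C1a) and (C1b) hold, and $D>\gamma_n$ on $A_n$ for large $n$.

Cut the $j$-th circle into $2^{2^j-1}$ arcs of mass $2p_{j+1}$. Each is missed by the first $n_j$ observations with probability at least $\exp(-5\cdot2^{j/2})$, and these events are negatively correlated. By Chebyshev's inequality, some arc is missed with probability tending to one. At the midpoint $x$ of its chord, $D(x)\ge2p_{j+1}$, whereas
$$HD(x,P_{n_j})\le P_{n_j}(\|y\|>2^j)=(1+o_P(1))\,p_{j+1}.$$
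So $\Delta_n(A_n)$ does not tend to zero in probability.

## 5 Proofs

The labels (F1)–(F3) and (P1)–(P3) refer to the Appendix.

### 5.1 Proofs of the population results

#### 5.1.1 Proof of Proposition 2.2

(i) Every halfspace $H$ lies in $\{D\le P(H)\}$. So (E1) holds with $r=P(H)$, and any $H\in\mathcal H_x$ with $P(H)\le(1+\varepsilon)t$ lies in $E_{2t}$.

(ii) We have $W_r\subset\{D\le2r\}$, and $\{D<r\}\subset W_r$ for $r\le1/2$. Consequently
$$\log g_c(\gamma)\le4\gamma\,\Gamma(\gamma),\qquad \Gamma(\gamma)\le4+\sup_{r\ge\gamma}r^{-1}\operatorname{Log}g_c(r).$$
This proves the first implication, and the converse for non-increasing $g_c$.

Suppose now that $\gamma_{m+1}\ge c\gamma_m$ for all $m$. Levels $r\ge\gamma_1$ contribute $O(1)$ to the supremum. For $\gamma_n\le r<\gamma_1$, let $m<n$ be the last index with $\gamma_m>r$, so that $r\ge c\gamma_m$. Since $rg_c(r)$ is non-decreasing,
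$$r^{-1}\operatorname{Log}g_c(r)\le(c\gamma_m)^{-1}\operatorname{Log}\big(g_c(\gamma_m)/c\big).$$
Under (C1a) the right side is $o(m)$, so its maximum over $m<n$ is $o(n)$. $\square$

#### 5.1.2 Proof of Lemma 2.3

By (F1), there is a set $Z$ of at most $(e+|\mu|/\sigma)^{a'}$ points, with $a'=a'(d)$, that meets every intersection of two halfspaces of mass greater than $\sigma/(d+1)$. There are at most $(|Z|+1)^{d+1}$ polytopes $\operatorname{conv}(Z\setminus H)$. Write the complement of each as a union of at most $|Z|^d+2d$ open halfspaces.

A halfspace $H$ is disjoint from $\operatorname{conv}(Z\setminus H)$. By (F2), at most $d+1$ of the corresponding open halfspaces cover $H$. For each such halfspace $O$, the set $O\setminus H$ misses $Z$, so $\mu(O\setminus H)\le\sigma/(d+1)$. Their union is the container of $H$. The number of possible unions is polynomial in $|Z|$. $\square$

#### 5.1.3 Proof of Proposition 2.4

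We use an energy increment argument, and then replace a vote among halfspaces by a single halfspace. The second device is familiar from proper learning (Bousquet et al., 2020).

Set $\theta=\varepsilon/(2d+4)$, $M=(e+(d+2)/\theta)^a$ and $\beta=\theta/\log M$. For a nonempty subset $\mathcal A$ of the support of $\pi$, let $f_{\mathcal A}(y)=\pi(G\ni y\mid\mathcal A)$. Choose $\mathcal A$ to maximise
$$\int f_{\mathcal A}^2\,dP+\beta s\log\pi(\mathcal A).$$
The maximum is nonnegative and the integral is at most $s$, so $\pi(\mathcal A)\ge e^{-1/\beta}$. Put $f=f_{\mathcal A}$ and $U=\{f\ge1/(d+2)\}$. Since $\int f\,dP\le s$, we have $P(U)\le(d+2)s$.

Apply Lemma 2.3 to $P|_U$ with $\sigma=\theta s$. Split $\mathcal A$ into at most $M$ classes $\mathcal A_i$ according to the container $S_i$. Let $w_i=\pi(\mathcal A_i\mid\mathcal A)$ and $f_i=f_{\mathcal A_i}$, so that $f=\sum w_if_i$. As $f_i$ vanishes off $S_i$,
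$$\int_Uf_i(1-f_i)\,dP\le\int_{U\cap S_i}(1-f_i)\,dP\le\theta s .$$
By maximality of $\mathcal A$,
$$\int\Big(\sum w_if_i^2-f^2\Big)dP\le\beta s\sum w_i\log\frac1{w_i}\le\theta s,$$
and this integrand is nonnegative. Now $f(1-f)=\sum w_if_i(1-f_i)+(\sum w_if_i^2-f^2)$, so $\int_Uf(1-f)\,dP\le2\theta s$. Therefore
$$P(U)=\int_Uf\,dP+\int_U(1-f)\,dP\le s+2(d+2)\theta s=(1+\varepsilon)s.$$

Write each $G\in\mathcal A$ as $\{\phi_G\ge0\}$ with $\phi_G$ affine. Let $\phi^*$ be a centerpoint (F3) of the law of $\phi_G$ under $\pi(\cdot\mid\mathcal A)$, in the $(d+1)$-dimensional space of affine functions. For each $y$, the set $\{\phi:\phi(y)\ge0\}$ is a closed halfspace of that space. Hence $\{\phi^*\ge0\}\subset U$.

Also $\phi^*(x)\ge0$, for otherwise the halfspace $\{\phi:\phi(x)\le\phi^*(x)\}$ would have probability zero. Thus $U$ contains some $H\in\mathcal H_x$, and $c_0=e^{-1/\beta}/(d+2)$ works. $\square$

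### 5.2 Proofs of the sample results

#### 5.2.1 Proof of Theorem 3.3(i)

Take an $\varepsilon$-envelope satisfying (1), of cost $\kappa\le2\kappa_\varepsilon(A)$. Put $r_i=2^i\gamma$ for $i\ge0$, and note that $\kappa r_i\ge1$. A small $\eta=\eta(\varepsilon)\in(0,1)$ is fixed in Step 3. We take $C$ so large that $n\ge16a\kappa/\eta^2$.

*Step 1: the sets $E_{r_i}$.* Apply Lemma 2.3 to $P|_{E_{r_i}}$ with $\sigma=\eta r_i$. There are at most $\eta^{-a}e^{a\kappa r_i}$ containers. If $S$ and $S'$ are the containers of $H$ and $H^c$, then
$$E_{r_i}\setminus S'\subset H\cap E_{r_i}\subset E_{r_i}\cap S,$$
and each inclusion changes the mass by at most $\eta r_i$. For a fixed set $T$, Bernstein's inequality gives
$$\Pr\big(|P_n(T)-P(T)|>\eta(P(T)+r_i)\big)\le2e^{-\eta^2nr_i/3}.$$
Sum over the containers and over $i$. Outside an event of probability $Ce^{-n\gamma/C}$, we obtain, for all $H$ and $i$,
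$$|P_n(H\cap E_{r_i})-P(H\cap E_{r_i})|\le\eta P(H\cap E_{r_i})+3\eta r_i.\tag{3}$$

*Step 2: the shells.* Let $F_l=E_{r_{l+1}}\setminus E_{r_l}$. By (1), at most $J(\gamma)$ shells are nonempty. For integers $i\ge0$ and $j,\lambda\ge1$, apply Lemma 2.3 to $P|_{F_{i+j}}$ with $\sigma=r_ie^{-\lambda}$. The number of containers is at most
$$\big(2^{j+1}e^{\lambda}e^{\kappa r_{i+j+1}}\big)^a\le\exp(a\lambda+4a\kappa2^jr_i).$$
If $P(H\cap F_{i+j})\le\sigma$, the container of $H$ meets $F_{i+j}$ in a set of mass at most $2\sigma$. Put
$$z=6nr_ie^{-\lambda/2}+\eta nr_i2^j/\lambda+2a+2.$$
By Chernoff's bound, such a set holds $z$ or more observations with probability at most $(2en\sigma/z)^z\le e^{-\lambda z/2}$. The union bound over containers gives $\exp(-\lambda-\eta n2^jr_i/4)$, and the sum over $i,j,\lambda$ is at most $Ce^{-n\gamma/C}$. Outside this event, for all $H,i,j,\lambda$,
$$P(H\cap F_{i+j})\le r_ie^{-\lambda}\ \Longrightarrow\ P_n(H\cap F_{i+j})\le6r_ie^{-\lambda/2}+\frac{\eta r_i2^j}{\lambda}+\frac{2a+2}{n}.\tag{4}$$

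*Step 3: the depth.* Let $x\in A$ and $t=D(x)$. Given $H\in\mathcal H_x$, take $r$ from (E1) and $i$ with $r\le r_i<2r$. Then (3) gives $P_n(H)\ge(1-\varepsilon-7\eta)r$. Hence $HD(x,P_n)\ge(1-2\varepsilon)t$ if $7\eta\le\varepsilon$.

For the upper bound, take $H$ from (E2) and $i$ with $t\le r_i<2t$. Writing $\lambda_j=\lambda_j(H)$, we have $\lambda_j\ge2^j$ and
$$P(H\cap F_{i+j})\le P(H\setminus E_{2^jt})=\frac{t}{e^{\lambda_j}-e}\le r_ie^{1-\lambda_j}.$$
For $j\ge2$, use (4) with $\lambda=\lfloor\lambda_j\rfloor-1\ge\lambda_j/2$, letting $\lambda\to\infty$ if $\lambda_j=\infty$. Fix $j_0\ge2$, sum over the nonempty shells with $j\ge j_0$, and apply (3) on $E_{r_{i+j_0}}$. This yields
$$\frac{P_n(H)}{t}\le(1+\eta)(1+\varepsilon)+6\eta2^{j_0}+12\sum_{j\ge j_0}e^{-2^j/4}+4\eta+\frac{(2a+2)J(\gamma)}{n\gamma}.$$
Choosing $j_0$, then $\eta$, then $C$ makes the right side at most $1+2\varepsilon$.

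For a simple envelope, $H\subset E_{r_{i+1}}$. Then (3) suffices, and $J(\gamma)$ does not appear. $\square$

#### 5.2.2 Proof of Theorem 3.3(ii)

We construct an envelope using a constant $K=K(d,\varepsilon)\ge9$, which is fixed in Step 5. By the choice of $C$, the numbers $n$, $n\gamma$ and $n\gamma/J(\gamma)$ are as large as we need in terms of $d$ and $\varepsilon$. We write $\Pi_\nu$ for a Poisson process of intensity $\nu$.

*Step 1: influences.* Consider the following sets of finite point configurations:
$$\mathcal B^-=\{\omega: HD(x,\omega)<(1-\varepsilon)nD(x)\text{ for some }x\in A\},$$
$$\mathcal B^+=\{\omega: HD(x,\omega)>(1+\varepsilon)nD(x)\text{ for some }x\in A\}.$$
The first is decreasing and the second is increasing. Couple $\Pi_{mP}$ with the sample and apply Chebyshev's inequality to its size. The hypothesis gives $\Pr(\Pi_{mP}\in\mathcal B^-)\le0.6$ for $m/n\in[1+\varepsilon,1+2\varepsilon]$, and $\Pr(\Pi_{mP}\in\mathcal B^+)\le0.6$ for $m/n\in[1-2\varepsilon,1-\varepsilon]$.

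By (P1) and the mean value theorem, there are $m^-$ and $m^+$ in these respective ranges such that
$$\int q^\pm\,dP\le\frac1{\varepsilon n}.\tag{5}$$
Here $q^\pm(y)$ is a Borel version of the probability that adding $y$ to $\Pi_{m^\pm P}$ changes its membership of $\mathcal B^\pm$.

Define $E_r=\{q^-+q^+>e^{-Knr}\}$, and enlarge these sets as in (1). Before enlargement, Markov's inequality gives $P(E_r)/r\le e^{Knr}$ for $r\ge\gamma$. The cost is therefore at most $Kn+2/\gamma\le(K+1)n$. It remains to verify (E1) and (E2) with $8\varepsilon$. Fix $x\in A$, and put $t=D(x)$ and $k=nt$.

*Step 2: condition (E1).* Write $\Phi(\nu)=\Pr(\Pi_\nu\in\mathcal B^-)$. Suppose that $\nu'\le\nu\le m^-P$, and that $q^-\le\tau$ almost everywhere for $\nu-\nu'$. Integrating (P1) from $\nu'$ to $\nu$ and using (P2), we get
$$\Phi(\nu')-\Phi(\nu)\le\tau\,|\nu-\nu'|\,e^{|m^-P-\nu'|}\le\tau\, e^{2|m^-P-\nu'|}.\tag{6}$$

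Assume that some $H\in\mathcal H_x$ has $P(H\cap E_r)<(1-4\varepsilon)r$ for all $r\ge t$. Let $\nu_j$ be the restriction of $m^-P$ to the complement of $(H\cap E_{2^jt})\setminus E_t$. Then $\nu_0=m^-P$, and by (1) the sequence is eventually equal to a measure $\nu_\infty$.

The measure $\nu_j-\nu_{j+1}$ is carried by $\{q^-\le e^{-K2^jk}\}$, and $|m^-P-\nu_{j+1}|\le2^{j+2}k$. So (6) gives
$$\Phi(\nu_\infty)\le0.6+\sum_{j\ge0}e^{-(K-8)2^jk}\le0.7.$$
On the other hand,
$$\nu_\infty(H)=m^-P(H\cap E_t)\le(1+2\varepsilon)(1-4\varepsilon)k\le(1-2\varepsilon)k.$$
Chebyshev's inequality for the number of points in $H$ then gives $\Phi(\nu_\infty)\ge1-1/(\varepsilon^2k)$. This contradiction proves (E1).

*Step 3: a measure that charges all light halfspaces containing $x$.* Assume that (E2) fails at $x$ with $8\varepsilon$. Then $\sum_j2^j/\lambda_j(H)>1$ for every $H$ in
$$\mathcal F=\{H\in\mathcal H_x:P(H)\le(1+8\varepsilon)t\}.$$
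By (1), only indices $j\le J(\gamma)$ contribute. Those with $\lambda_j(H)>2^jk$ contribute at most $J(\gamma)/k\le1/2$ in total. Normalising the remaining terms gives a probability vector $(w_j(H))_{1\le j\le J(\gamma)}$ with
$$w_j(H)\le\frac{2^{j+1}}{\lambda_j(H)},\qquad \lambda_j(H)\le2^jk\ \text{ whenever }w_j(H)>0.\tag{7}$$
For these $j$, let $\rho_{H,j}=P(\,\cdot\mid H\setminus E_{2^jt})$, and set $\rho_H=\sum_jw_j(H)\rho_{H,j}$. The probability measure $\rho_H$ is carried by $H$. By (7), the densities $d\rho_H/dP$ are bounded uniformly in $H$.

Put $s=(1+6\varepsilon)t$ and $\mathcal G=\{G\in\mathcal H_x:P(G)\le s\}$, and take $c_0$ from Proposition 2.4. By Lemma 2.3 and the bound on the densities, there is a finite $\mathcal G_0\subset\mathcal G$ with the following property: each $G\in\mathcal G$ has some $G_0\in\mathcal G_0$ with $\sup_H\rho_H(G\triangle G_0)\le c_0/4$.

Since $(1+\varepsilon)s\le(1+8\varepsilon)t$, Proposition 2.4 provides, for each probability $\pi$ on $\mathcal G_0$, some $H\in\mathcal F$ with $\sum_G\pi(G)\rho_H(G)\ge c_0$. By the separation theorem in $\mathbb R^{\mathcal G_0}$, some finite mixture $\bar\rho=\sum_H\alpha_H\rho_H$ satisfies $\bar\rho(G)>3c_0/4$ on $\mathcal G_0$. Hence $\bar\rho(G)\ge c_0/2$ on $\mathcal G$.

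Set $m=m^+$ and $N=4k/c_0$. Then $N\bar\rho(G)\ge2k\ge ms$ for $G\in\mathcal G$, while $mP(G)>ms$ for the other members of $\mathcal H_x$. Thus
$$HD(x,mP+N\bar\rho)\ge ms.\tag{8}$$

*Step 4: planting points makes $\mathcal B^+$ likely.* Let $\Pi=\Pi_{mP}$. Independently for each pair $(H,j)$, add a Poisson number of points with mean $N\alpha_Hw_j(H)$, each with law $\rho_{H,j}$. Say that these points have *layer* $j$ and *price* $\lambda_j(H)$.

The resulting process is Poisson with intensity $mP+N\bar\rho$. By (8) and Lemma A.1, with probability at least $0.95$ its depth at $x$ is at least
$$(1-\varepsilon)ms\ge(1-\varepsilon)(1-2\varepsilon)(1+6\varepsilon)k>(1+2\varepsilon)k.$$
The last inequality uses $\varepsilon\le1/16$.

Let $\Lambda_j$ be the total price in layer $j$. By (7), $\mathbb E\Lambda_j\le2^{j+1}N$. Put $B=240/(c_0\varepsilon)$, and discard every layer with $\Lambda_j>B2^jN$. By the Mecke equation, Markov's inequality and (7), the expected number of discarded points is
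$$\sum_{H,j}N\alpha_Hw_j(H)\Pr\big(\Lambda_j+\lambda_j(H)>B2^jN\big)\le\frac{3N}{B}=\frac{\varepsilon k}{20}.$$
So at most $\varepsilon k$ points are discarded, with probability at least $0.95$. Let $\Omega$ be the event that at most $2N$ points were planted, which also has probability at least $0.95$. Writing $\Pi'$ for the retained planted points, we conclude that
$$\Pr\big(\{\Pi+\Pi'\in\mathcal B^+\}\cap\Omega\big)\ge0.85.\tag{9}$$

*Step 5: the retained points have too little influence.* Condition on the numbers of planted points of each type $(H,j)$, within $\Omega$. These numbers determine which layers are retained. The retained points $Y_1,Y_2,\dots$, listed by increasing layer, are then independent of each other and of $\Pi$.

A point of price $\lambda$ has density at most $u=(e^\lambda-1)/(mt)$ with respect to $mP$. Put $b=16/c_0$, so that $b\ge2N/(mt)$. Bernoulli's inequality gives $1+2Nu\le e^{b\lambda}$.

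Suppose that $Y_i$ has layer $j$. The prices of $Y_1,\dots,Y_{i-1}$ sum to at most $2^{j+1}BN$. By (P3), the law of $\Pi+\sum_{l<i}\delta_{Y_l}$ has a density $L$ with respect to that of $\Pi$, and
$$\mathbb EL^2\le\exp(2^{j+1}bBN).$$
Since $Y_i\notin E_{2^jt}$, we have $q^+(Y_i)\le e^{-K2^jk}$. By the Cauchy–Schwarz inequality, the probability that adding $Y_i$ moves the configuration into $\mathcal B^+$ is at most
$$\exp\big(2^jbBN-2^{j-1}Kk\big).$$
Fix $K=9+128B/c_0^2=9+2bBN/k$, which depends only on $d$ and $\varepsilon$. The last bound is then at most $e^{-k}$.

Summing over $i$, the conditional probability that $\Pi+\Pi'\in\mathcal B^+$ is at most $0.6+2Ne^{-k}\le0.7$. This contradicts (9), so (E2) holds. $\square$

#### 5.2.3 Proof of Theorem 3.1

(a) Under (C1b), $J(\gamma(A_n))=O(\log\log n)=o(n\gamma(A_n))$. So for large $n$, Theorem 3.3 applies to $A_n$ at all sample sizes of order $n$.

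Clearly (ii) implies (iii). If (iii) holds, then $\kappa_{8\varepsilon}(A_n)\le C\lceil\delta n\rceil$ for large $n$, with $C$ independent of $\delta$. This gives (i).

Assume (i), and fix $\delta$ and $\varepsilon\le1/16$. Consider the block $(1+\varepsilon)^i\le n<(1+\varepsilon)^{i+1}$. Let $A^{(i)}$ be the largest set $A_n$ in the block, and let $u_i\le v_i$ be the extreme values of $\lceil\delta n\rceil$ on it. For large $i$ we have $v_i\le(1+2\varepsilon)u_i$. Theorem 3.3(i) and (C1b) give
$$\Pr\big(\max\{\Delta_{u_i}(A^{(i)}),\Delta_{v_i}(A^{(i)})\}>2\varepsilon\big)\le i^{-2}.$$
The count $m\,HD(x,P_m)$ is non-decreasing in $m$. Outside the event above, it follows that $\Delta_m(A^{(i)})\le5\varepsilon$ for all $m\in[u_i,v_i]$. The Borel–Cantelli lemma gives (ii).

(b) This is the classical obstruction from sample extremes (Robbins and Siegmund, 1972). Suppose that (C1b) fails. By the hypotheses, there are $B\ge1$ and infinitely many $N$ with the following property: for every $n\le N$, some closed halfspace $H_n$ meets $A_n$ and has $nP(H_n)\le B\log\log N$.

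Take $\delta=1/(8B)$ and $Q=\lceil\log N\rceil^2$. Let $n_i=\lceil\sqrt N\rceil Q^i$ and $m_i=\lceil\delta n_i\rceil$ for $0\le i\le I$, where $I$ is the last index with $n_I\le N$. Thus $I\sim\log N/(4\log\log N)$.

For $1\le i\le I$, consider the event that $H_{n_i}$ contains no observation with index in $(m_{i-1},m_i]$. These events are independent, and each has probability at least $(\log N)^{-1/2}$. So at least one occurs with probability tending to one. The probability that some $H_{n_i}$ contains one of the first $m_{i-1}$ observations is at most $I\log\log N/Q$, which tends to zero.

With probability tending to one, therefore, $\Delta_{\lceil\delta n\rceil}(A_n)\ge1$ for some $n\ge\sqrt N$. This contradicts (ii). $\square$

#### 5.2.4 Proof of Theorem 3.4

Sufficiency follows from Proposition 2.2(i) and the last assertion of Theorem 3.3.

For necessity, fix $\theta\in(0,1)$, and set $\varepsilon=\theta/(8d+32)$ and $K=4d+21$. For large $n$, Step 1 of Section 5.2.2, applied to $A=D_{\gamma_n}$, provides $m=m^-$ and $q^-$ satisfying (5), (6) and $\Phi(mP)\le0.6$. That construction does not involve $J(\gamma)$.

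Fix $r\ge\gamma_n$ and put $E=\{q^->e^{-K\theta nr}\}$, so that $P(E)/r\le e^{K\theta nr}$. Every point of $\{D\le r\}$ lies in a halfspace of mass at most $2r$. Apply Lemma 2.3 to $P|_E$ with $\sigma=r$. It shows that $\{D\le r\}$ is covered by at most $(d+1)(e+e^{K\theta nr})^a$ open halfspaces $O$ with $P(O\cap E)\le3r$.

We claim that each of them has $P(O\setminus E)\le(d+1)r$. Otherwise, since hyperplanes are null, $O$ contains a closed halfspace $H'$ with $P(H'\setminus E)=(d+1)r$. Let $x$ be a centerpoint of $P|_{H'\setminus E}$. Then $x\in H'$, and every $H\in\mathcal H_x$ has $P(H\setminus E)\ge r$. Hence $t=D(x)$ lies in $[r,(d+4)r]$, and $x\in A$.

Choose $H\in\mathcal H_x$ with $P(H)\le t+\theta r/2$, and put $\nu=mP-\theta mP|_{H\setminus E}$. As $|mP-\nu|\le2(d+5)\theta nr$, inequality (6) gives $\Phi(\nu)\le0.6+e^{-\theta nr}$. But
$$\nu(H)\le m(t-\theta r/2)\le(1+2\varepsilon)(1-4\varepsilon)nt\le(1-2\varepsilon)nt,$$
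so $\Phi(\nu)\ge1-1/(\varepsilon^2nt)$. For large $n$ these bounds are incompatible, uniformly in $r\ge\gamma_n$. This proves the claim.

It follows that $g(r)\le(d+1)(d+4)(e+e^{K\theta nr})^a$ for all $r\ge\gamma_n$. Therefore $\Gamma(\gamma_n)\le C_d(1/\gamma_n+\theta n)$ for large $n$. Since $\theta$ is arbitrary, $\Gamma(\gamma_n)=o(n)$. $\square$

#### 5.2.5 Proof of Proposition 4.1

We may assume that $n\gamma$ is large. Put $s_i=(1-\eta)^{-i}\gamma$, and fix $i\ge0$ with $s_i\le1$.

The process $\Pi_{(1-\eta)nP}$ has more than $n$ points with probability at most $e^{-n/C}$. By Lemma A.1, each vertex $v$ of $Q_{s_i}$ therefore satisfies $HD(v,P_n)\ge(1-\eta)^3s_i$, except with probability $Ce^{-ns_i/C}$. A halfspace meeting $Q_{s_i}$ contains a vertex, so this bound extends from the vertices to all of $Q_{s_i}$.

By Lemma 2.3, finitely many open halfspaces of mass at most $s_{i+3}$ cover $\{D<s_{i+2}\}$. That set contains $A\setminus Q_{s_{i+2}}$, which is a union of at most $M^d+2d$ convex sets. By (F2), at most $(d+1)(M^d+2d)$ of the halfspaces cover $A\setminus Q_{s_{i+2}}$. By Bernstein's inequality, each has empirical mass at most $s_{i+4}$, except with probability $e^{-ns_i/C}$.

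A point $x\in A$ with $s_i\le D(x)<s_{i+1}$ lies in $Q_{s_i}\setminus Q_{s_{i+2}}$. Its depth ratio thus lies between $(1-\eta)^4$ and $(1-\eta)^{-4}\le1+5\eta$. Summing the exceptional probabilities over $i$ proves the first bound. The second follows from Theorem 3.3(ii) with $\varepsilon=5\eta$, taking $n$ to be a large multiple of $(\log M+J(\gamma))/\gamma$. $\square$

## 6 Conclusion

The sample size needed to estimate halfspace depth in ratio on a set is governed by the local capacity of that set, for light and heavy tails alike and with no continuity assumption. Alexander's capacity gives the right answer for whole depth regions of distributions that do not charge hyperplanes. It can be too large for balls, and it is not needed along lines.

Two cases remain open for general sets. When only $\delta=1$ is considered, our results do not decide the borderline $\kappa_\varepsilon(A_n)\asymp n$. They also do not characterise convergence in probability when (C1b) fails.

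## Appendix A. Standard tools

**Convexity.** See Haussler and Welzl (1987), Matoušek (2002) and Rado (1946).

**(F1)** For a probability measure on $\mathbb R^d$ and $0<u\le1$, some set of at most $C_du^{-1}\log(e/u)$ points meets every intersection of two halfspaces of mass greater than $u$. Halfspaces cut at most $(k+1)^{d+1}$ subsets out of $k$ points.

**(F2)** A convex set covered by finitely many open halfspaces is covered by at most $d+1$ of them, by Helly's theorem. The complement of a polytope with at most $M$ vertices is a union of at most $M^d+2d$ open halfspaces.

**(F3)** Every nonzero finite Borel measure $\mu$ on $\mathbb R^k$ has a *centerpoint*, that is, a point $x$ with $HD(x,\mu)\ge|\mu|/(k+1)$.

**Poisson processes.** The following facts come from the formula
$$\mathbb EF(\Pi_\nu)=e^{-|\nu|}\sum_{k\ge0}\frac1{k!}\int F(\delta_{y_1}+\dots+\delta_{y_k})\,d\nu^{k};$$
see Last and Penrose (2017).

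**(P1)** (Margulis–Russo formula.) Let $\mathcal B$ be monotone, and let $q_\nu(y)$ be the probability that adding $y$ to $\Pi_\nu$ changes its membership of $\mathcal B$. For finite measures $\nu$ and $\rho$,
$$\Big|\frac{d}{du}\Pr(\Pi_{\nu+u\rho}\in\mathcal B)\Big|=\int q_{\nu+u\rho}\,d\rho .$$

**(P2)** If $\nu\le\mu$, the law of $\Pi_\nu$ has density at most $e^{|\mu-\nu|}$ with respect to that of $\Pi_\mu$.

**(P3)** Let $\Pi_\mu,Y_1,\dots,Y_s$ be independent, where $Y_i$ has $\mu$-density $f_i\le u_i$. Then the law of $\Pi_\mu+\sum\delta_{Y_i}$ has a density $L$ with respect to that of $\Pi_\mu$, and $\mathbb EL(\Pi_\mu)^2\le\prod_i(1+su_i)$.

To prove (P3), use the multivariate Mecke equation. It shows that $L(\omega)$ is the sum of $\prod_i f_i(y_i)$ over $s$-tuples of distinct points of $\omega$, counted with multiplicity. Hence $\mathbb EL(\Pi_\mu)^2=\mathbb EL(\Pi_\mu+\sum\delta_{Y_i})$. The tuples in which added points occupy exactly the positions in a set $I$ contribute at most $\prod_{i\in I}su_i$. Summing over $I$ gives the bound.

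The last tool is a pointwise estimate of the kind found in Campi and Garatti (2011) and Hayakawa, Lyons and Oberhauser (2023). We prove it by the sampling method of Clarkson and Shor (1989).

**Lemma A.1.** *If $h=HD(x,\nu)\ge1$ and $0<\eta<1$, then*
$$\Pr\big(HD(x,\Pi_\nu)\le(1-\eta)h\big)\le h^{d+1}e^{1-\eta^2h/2}.$$

*Proof.* Take $x=0$. For a nonempty finite set $F$ with $0\notin\operatorname{conv}F$, let $w$ be the point of $\operatorname{conv}F$ nearest to $0$, and put $V(F)=\{y:\langle w,y\rangle\le0\}$. Put $V(\emptyset)=\mathbb R^d$. Then $V(F)$ misses $F$, and $\nu(V(F))\ge h$. By Carathéodory's theorem, $w$ lies in the hull of at most $d+1$ points of $F$.

Colour each point of $\Pi_\nu$ red with probability $1/h$. If $0\notin\operatorname{conv}\Pi_\nu$, then $V(\text{red points})=V(\Pi_\nu)$ with conditional probability at least $h^{-(d+1)}$. In that case $V(\text{red points})$ contains no uncoloured point. The red and uncoloured points are independent, so this last event has probability at most $e^{1-h}$. Thus
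$$\Pr(0\notin\operatorname{conv}\Pi_\nu)\le h^{d+1}e^{1-h}.$$

Now let $Z=HD(0,\Pi_\nu)$, and keep each point with probability $\eta$. A minimal halfspace is emptied with conditional probability $(1-\eta)^Z$, and then $0$ lies outside the hull of the kept points. Applying the previous bound to $\eta\nu$ gives
$$\mathbb E(1-\eta)^Z\le h^{d+1}e^{1-\eta h},$$
which is trivially true when $\eta h<1$. Markov's inequality and the bound $\eta+(1-\eta)\log(1-\eta)\ge\eta^2/2$ complete the proof. $\square$
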